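# Broken Trajectories Need Not Average Out: The Variance of Model-Free Monte Carlo

Claude

*Autonomous unpublished manuscript*

**Abstract:** The model-free Monte Carlo estimator evaluates a policy by averaging the returns of $p$ "broken trajectories", assembled without replacement from $n$ one-step transitions. Its known variance bound contains a sparsity term that does not decrease with $p$. We ask whether this term is real. For bounded rewards and horizon at most two, the variance is $O(1/p)$. From horizon three on, the term is necessary for every $p$, and we determine its worst-case size up to two stages of horizon. The effect does not require an adversarial sample. For a contracting scalar linear system with multiplicative noise and a time-varying policy, sampled on a square grid, the variance has order $1/p+p/n$ as long as at most a third of the sample is used. With small additive noise, a uniformly random sample and horizon at least five, the law of large numbers can also fail. We give two modified estimators whose variance is $O(1/p)$ at every fixed horizon.

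**Keywords:** reinforcement learning, policy evaluation, Monte Carlo estimation, greedy matching

## 1 Introduction

The error of a Monte Carlo (MC) estimate is easy to assess because the simulated trajectories are independent. When a control system cannot be simulated, Fonteneau, Murphy, Wehenkel and Ernst (2010) proposed to replace these trajectories by broken ones, pieced together from recorded transitions. Their model-free Monte Carlo (MFMC) estimator never uses a transition twice, so its trajectories are driven by independent disturbances.

The trajectories are nevertheless dependent, since each one depletes the sample available to the next. The known variance bound allows for the worst possible dependence, in which the stitching errors of all trajectories fluctuate together. This looks pessimistic. With horizon one, MFMC is $p$-nearest-neighbor regression, and sparsity affects its bias while its variance remains $O(1/p)$.

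In this paper we show that stitching errors can indeed fluctuate together, and that three is the smallest horizon at which they can. On a uniform grid, adding trajectories can even increase the variance. We also show that the effect comes from the way the transitions are consumed, and that it can be removed.

Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 states the results, and Section 5 works out an example with an explicit limit law. The theorems are proved in the Appendix.

## 2 Related Work

The bias and variance bounds for MFMC are due to Fonteneau et al. (2010); see also Fonteneau et al. (2013). McGregor et al. (2017) factor out exogenous variables and obtain bounds of the same form. Giegrich et al. (2023) prove consistency for a related method that samples with replacement. We know of no earlier result that decides whether the sparsity term in the variance bound is necessary.

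The selection rule of MFMC is the greedy algorithm of online metric matching. Two greedy runs that face the same requests, and whose available points differ by one exchange, continue to differ by at most one exchange (Gupta & Lewi (2012); Balkanski et al. (2022), Lemma 6). Two of our upper bounds use this idea. In MFMC, however, each match determines the next request, and our lower bounds exploit this feedback. The resulting lock-in resembles that of nonlinear urns (Hill et al. (1980)).

Our last estimator combines a Vitali-type covering argument with mean-preserving randomization. The latter, and its second-order accuracy, are borrowed from dual quantization (Pagès & Wilbertz (2012)).

## 3 Problem statement

A system $x_{t+1}=f(x_t,u_t,w_t)$ with rewards $\rho(x_t,u_t,w_t)$ starts at $x_0$ and is controlled over $T$ stages by $u_t=h(t,x_t)$. The disturbances $w_t$ are i.i.d. The return has mean $J$ and variance $\sigma^2$. The state and action sets $\mathcal X,\mathcal U$ are bounded subsets of normed spaces, and we write $|z|=\|x\|+\|u\|$ for $z=(x,u)$. Unless stated otherwise, $f,\rho,h$ are Lipschitz with constants $L_f,L_\rho,L_h$, uniformly in $w$ and $t$. Put

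$$\lambda=L_f(1+L_h),\qquad C_T=L_\rho\sum_{m=1}^{T}\sum_{i=0}^{m-1}\lambda^i .$$

The data are $n\ge pT$ transitions $(z^l,r^l,y^l)$, where $r^l=\rho(z^l,w^l)$ and $y^l=f(z^l,w^l)$ with i.i.d. disturbances $w^l$. The list $(z^l)$ is the *design*. It is fixed unless we say that it is random, in which case it is independent of the disturbances. The *sparsity* $\alpha$ is the supremum, over $\mathcal X\times\mathcal U$, of the distance to the $pT$-th nearest design point.

MFMC builds $p$ trajectories one after another, each from $x_0$. At stage $t$ and state $x$ it forms the *query* $(x,h(t,x))$. It *picks* the nearest unused transition $l$, breaking ties by lowest index, collects $r^l$ and moves to $y^l$. The estimate $\mathfrak M_p$ is the total collected reward divided by $p$. Fonteneau et al. (2010) prove

$$|\mathbb E\,\mathfrak M_p-J|\le C_T\alpha,\qquad \operatorname{Var}\mathfrak M_p\le\Big(\frac{\sigma}{\sqrt p}+2C_T\alpha\Big)^2. \tag{1}$$

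We use their argument in the following form.

**Lemma 3.1 (Coupling with true trajectories).** *Suppose no transition is picked twice, and each pick is decided using only the design, the outcomes of earlier picks and independent randomization. Then the disturbances of the picks are i.i.d. If every pick is within $\beta$ of its query, each broken return is within $C_T\beta$ of the true return under the same disturbances.*

Indeed, the disturbance of an unpicked transition is independent of everything examined so far. The distance $d_t$ between the pick and the true state-action pair satisfies $d_0\le\beta$ and $d_{t+1}\le\lambda d_t+\beta$, so $L_\rho\sum_t d_t\le C_T\beta$.

For MFMC we may take $\beta=\alpha$. Minkowski's inequality then gives (1) without the factor 2:

$$\sqrt{\operatorname{Var}\mathfrak M_p}\le \sigma/\sqrt p+C_T\alpha. \tag{2}$$

We ask whether the last term can be replaced by one that vanishes as $p$ grows.

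## 4 The variance of the MFMC estimator

We treat short horizons in Section 4.1, the worst case in Section 4.2 and uniform designs in Section 4.3. Section 4.4 gives the modified estimators.

### 4.1 Horizons one and two

**Theorem 4.1 (Short horizons).** *Suppose that the rewards lie in an interval of length $B$, and that the design is fixed or consists of independent points. If $T\le2$, then*

$$\operatorname{Var}\mathfrak M_p\le 18B^2/p .$$

*No Lipschitz or sparsity assumption is needed.*

### 4.2 The worst case from horizon three on

**Theorem 4.2 (The sparsity term is necessary).** *Let $T\ge3$, $L_\rho,\lambda>0$ and $0<\eta<1$. There is a problem with these constants, with scalar states and actions and bounded rewards, whose true return is identically zero and which has the following property. For every $p$ there is a design on which all $p$ broken trajectories have the same return. This return equals $\kappa$ or $-\kappa$ with probability $1/2$ each, where*

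$$\kappa\ge(1-\eta)\,C_{T-2}\,\alpha>0 .$$

Together with (2), this places the supremum of $\sqrt{\operatorname{Var}\mathfrak M_p}/\alpha$ over problems with $\sigma=0$ between $C_{T-2}$ and $C_T$, for every $p$. When $\lambda\le1$, the ratio of these two numbers tends to one as $T\to\infty$.

The example also shows that the usual MC error bar can be misleading. The estimator is unbiased and its empirical standard error is zero, yet its sign is decided by one disturbance.

### 4.3 A linear system on uniform designs

**The system.** Let $\mathcal X=\mathcal U=[-1,1]$ and $x_0=0$, and let $\gamma>0$ be small. For a disturbance $w=(\theta,\zeta,\xi)$ with independent components, set

$$f=\gamma^2\theta u+\zeta,\qquad \rho=u+\xi,$$
$$h(0,x)=0,\qquad h(1,x)=-x/\gamma,\qquad h(t,x)=x/\gamma\quad(t\ge2).$$

Actions are clipped to $\mathcal U$, although no reachable state triggers the clipping. We consider two noise models.

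- **(M)** $\zeta=0$; $\xi=\pm1$ with equal probabilities; $\theta=-1$ with probability $1/(10T^2)$, and $\theta=1$ otherwise.
- **(A)** $\theta=1$; $\xi=0$; $\zeta$ has a symmetric law with $|\zeta|\le\gamma^3\sqrt{p/n}$.

In both models $J=0$. The closed loop is strongly contracting, since $\lambda=\gamma+\gamma^2$.

The mechanism is as follows. The used transitions form a growing hole around the origin. A trajectory starts on the side of the axis $u=0$ where the hole is shallower. The policy then sends it to the other side for $T-1$ stages. When $T\ge3$, an imbalance between the two sides therefore reinforces itself.

**Regular designs.** Dilate the square by $\sqrt n/2$, so that its area is $n$, and let $r_j=\sqrt{Tj/2}$. A design is *regular at level $j$* if the number of its points in every convex subset of $\{|z|\le1.2\,r_j\}$ differs from the area of that subset by at most $\gamma^2j$. It is *$j_*$-regular* if it is regular at all levels $j_*\le j\le n/(3T)$.

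Square grids are $j_*$-regular for some $j_*$ independent of $n$. So are uniformly random designs, with probability as close to one as desired (Lemma C.1).

**Theorem 4.3 (Fixed uniform designs).** *Let $T\ge3$ and let $\gamma$ be sufficiently small in terms of $T$. For every $j_*$ there is $c=c(T,\gamma,j_*)>0$ such that, in model (M), for every $j_*$-regular design listed in any order and every $p$ with $pT\le n/3$,*

$$\operatorname{Var}\mathfrak M_p\ \ge\ c\Big(\frac1p+\frac pn\Big).$$

On a square grid $\alpha$ has order $\sqrt{p/n}$, so (1) gives the exact order of the variance throughout this range of $p$. Beyond $p\asymp\sqrt n$, this order increases with $p$. No $p$ in the range achieves a mean squared error below $2c\,n^{-1/2}$, although the system is linear.

The proof exhibits two events of small constant probability on which the estimate has opposite signs. For random designs and longer horizons, an error of this size is the typical outcome.

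**Theorem 4.4 (Random uniform designs).** *Let $T\ge5$ and let $\gamma$ be sufficiently small in terms of $T$. Consider model (A) with i.i.d. uniform design points. There is $c=c(T,\gamma)>0$ such that, whenever $p\to\infty$ with $pT\le n/3$,*

$$\mathbb P\big(\mathfrak M_p\ge c\sqrt{p/n}\big)\to\tfrac12,\qquad \mathbb P\big(\mathfrak M_p\le -c\sqrt{p/n}\big)\to\tfrac12 .$$

*The probability is over both the design and the disturbances.*

For instance, take $p=\lfloor n/(3T)\rfloor$ and let $\zeta$ be uniform on $[-\gamma^3/(2\sqrt T),\gamma^3/(2\sqrt T)]$. This is one fixed system with additive uniform noise. As $n\to\infty$, the estimate does not converge in probability to any constant, even a wrong one.

### 4.4 Restoring the Monte Carlo rate

**The stagewise estimator.** Keep the nearest-unused rule, but advance all $p$ trajectories by one stage before starting the next stage. At each stage $t\ge1$, serve the trajectories in increasing order of the index of their previous pick. Lemma 3.1 applies, so the bias bound in (1) and the bound (2) remain valid.

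**Theorem 4.5 (Variance of the stagewise estimator).** *Suppose that the rewards lie in an interval of length $B$, and that the design is fixed or consists of independent points. For every $T$, the stagewise estimator has variance at most $T9^TB^2/p$.*

Changing the order of the queries thus suffices to remove the effect. However, the constant is large and the bias bound is unchanged. The next construction improves the variance bound and, for smooth problems, the order of the bias.

**The split estimator.** Let $N(z)$ be the set of the $pT$ transitions nearest to $z\in\mathcal X\times\mathcal U$. Choose a maximal family of pairwise disjoint sets of this form. Deal out each set, giving one transition to each pair $(i,t)$ of a trajectory and a stage.

For its query $q$, the pair $(i,t)$ considers its own transitions within distance $6\alpha$ of $q$. If their convex hull contains $q$, it picks one at random so that the mean pick is $q$. Otherwise it picks the nearest.

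Let $Q_t(z)$ be the expected return from the state-action pair $z$ at stage $t$ when $h$ is followed thereafter.

**Theorem 4.6 (Bias and variance of the split estimator).** *For a fixed design, the split estimator has absolute bias at most $6C_T\alpha$ and variance at most*

$$(\sigma+6C_T\alpha)^2/p .$$

*Suppose in addition that $\mathcal X\times\mathcal U$ is convex and contains the ball of radius $3\alpha$ around every possible query, and that each $Q_t$ has a $\Lambda$-Lipschitz derivative. Then the absolute bias is at most $18T\Lambda\alpha^2$.*

Under these additional assumptions, on a grid in dimension $d$, the choice $p\asymp n^{4/(d+4)}$ gives mean squared error $O(n^{-4/(d+4)})$. In model (M) on the square grid, $\Lambda=0$. Taking $p$ to be a small multiple of $n$ then gives $O(1/n)$, against the lower bound of order $n^{-1/2}$ for MFMC.

## 5 Illustration

The preceding lower bounds use time-varying policies, and different stages compete for the same transitions. The following example has neither feature, at the price of a state space that grows with $p$.

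**Problem statement.** Let $T=3$, with a single action. The states form the following groups, and states in different groups are at distance 6.

- The state $x_0$ carries $3p$ transitions. It leads to $A$ or $B$ with equal probabilities.
- A star with unit edges has center $A$ and leaves $A_1,\dots,A_{3p}$. Each leaf $A_k$ carries one transition, leading to $a_k$. These are listed by increasing $k$. A second star, with center $B$, leads to states $b_k$ in the same way.
- For each $k$, the states $a_k',a_k,c_k,b_k,b_k'$ lie on a line at positions $-3,-1,0,1,3$. They are absorbing. The state $c_k$ carries one transition, and $a'_k$ and $b'_k$ carry $3p$ each.

The reward is $1$ at each $a'_k$, $-1$ at each $b_k'$, and zero elsewhere. The centers $A$ and $B$ lead to $a_1$ and $b_1$, so the true return is zero.

This finite metric space embeds isometrically in a normed space. Its nonzero distances lie in $[1,6]$, so the Lipschitz constants are bounded independently of $p$. Its sparsity is $\alpha=3$.

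**Results.** The $k$-th trajectory to reach $A$ and the $k$-th to reach $B$ compete for $c_k$. The later of the two is diverted, and collects $1$ if it came through $A$ and $-1$ if it came through $B$.

Let $W_i$ be the number of visits to $A$ minus the number of visits to $B$ after $i$ trajectories. This is a simple random walk. Trajectory $i$ earns $1$ for an upward step with $W_i\le0$, and $-1$ for a downward step with $W_i\ge0$. If $N_-$ of the first $p$ steps lie below zero, then

$$\mathfrak M_p=\frac{N_-}{p}-\frac12+\frac{W_p}{2p}.$$

By the arcsine law (Feller (1968), Chapter III), $N_-/p$ converges in distribution to the law with density $1/(\pi\sqrt{s(1-s)})$ on $(0,1)$. Hence $\mathfrak M_p$ has a centered arcsine limit, and its variance tends to $1/8$.

Merely exchanging the two loops of MFMC changes nothing in this example. The sorting step of the stagewise estimator therefore cannot be omitted.

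## 6 Conclusions

Independent disturbances do not ensure that broken trajectories average out. From horizon three on, the sparsity term in the variance bound of MFMC is necessary, even for a linear system on a uniform grid. Reordering the queries or splitting the sample restores the rate $1/p$.

The constants in Theorems 4.3 and 4.4 are very small, so these theorems do not measure the effect at practical sample sizes. We have not determined whether Theorem 4.4 holds for $T=3,4$, or conditionally on the design.

## References

Balkanski E., Faenza Y. & Périvier N. (2022). The power of greedy for online minimum cost matching on the line. arXiv:2210.03166.

Feller W. (1968). *An Introduction to Probability Theory and Its Applications*, Vol. I, 3rd ed. Wiley.

Fonteneau R., Murphy S., Wehenkel L. & Ernst D. (2010). Model-free Monte Carlo-like policy evaluation. *AISTATS*, PMLR 9, 217–224. Also presented at CAp 2010.

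Fonteneau R., Murphy S., Wehenkel L. & Ernst D. (2013). Batch mode reinforcement learning based on the synthesis of artificial trajectories. *Annals of Operations Research* 208.

Giegrich M., Oomen R. & Reisinger C. (2023). K-nearest-neighbor resampling for off-policy evaluation in stochastic control. arXiv:2306.04836.

Gupta A. & Lewi K. (2012). The online metric matching problem for doubling metrics. *ICALP*.

Hill B., Lane D. & Sudderth W. (1980). A strong law for some generalized urn processes. *Annals of Probability* 8.

McGregor S., Houtman R., Montgomery C., Metoyer R. & Dietterich T. (2017). Factoring exogenous state for model-free Monte Carlo. arXiv:1703.09390.

Pagès G. & Wilbertz B. (2012). Intrinsic stationarity for vector quantization: foundation of dual quantization. *SIAM Journal on Numerical Analysis* 50. arXiv:1010.4642.

Steele J. M. (1986). An Efron–Stein inequality for nonsymmetric statistics. *Annals of Statistics* 14.

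# Appendix

## A Proof of Theorems 4.1 and 4.5

Call the set of unused transitions the *pool*, and measure the distance between two sets by the size of their symmetric difference. A query $q$ acts on pools by a map $\phi_q$. This map removes the first element in a linear order determined by $q$, and fixes the empty set.

**Lemma A.1 (A query is nonexpansive).** *For all pools $G,G'$, we have $|\phi_q(G)\triangle\phi_q(G')|\le|G\triangle G'|$.*

**Proof of Lemma A.1.** By the triangle inequality it suffices to treat $G'=G\cup\{s\}$. If $s$ comes first in $G'$, the images are $\phi_q(G)$ and $G$. Otherwise they are $\phi_q(G)$ and $\phi_q(G)\cup\{s\}$. ∎

Now replace one transition by an independent copy. We regard the two versions as distinct elements of a universe of $n+1$ transitions. The two runs then start from pools at distance 2.

**Lemma A.2 (From pools to variance).** *For either estimator, if the two final pools are always at distance at most $g$, the variance is at most $TB^2(g+2)^2/(4p)$.*

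**Proof of Lemma A.2.** Let $F$ be the estimate, and $F^{(l)}$ its value after transition $l$ is replaced. The transitions are independent, so the Efron–Stein inequality (Steele (1986)) gives

$$\operatorname{Var}F\le\tfrac12\sum_l\mathbb E(F-F^{(l)})^2 .$$

The two sets of picks have the same size and are at distance at most $g+2$. Hence $|F-F^{(l)}|\le B(g+2)/(2p)$. The difference vanishes unless index $l$ is picked in at least one of the runs, and the probabilities of these events sum to at most $2pT$. ∎

**Proof of Theorem 4.1.** For $T=1$, Lemma A.1 gives $g=2$.

For $T=2$, let $q_l=(y^l,h(1,y^l))$ and define

$$\psi_l(G)=\begin{cases}\phi_{q_l}(G\setminus\{l\})&\text{if } l\in G,\\ G&\text{otherwise.}\end{cases}$$

This map is nonexpansive. Indeed, for $l\notin G$, the pools $G$ and $G\cup\{l\}$ have images $G$ and $\phi_{q_l}(G)$. Adding any other element is covered by Lemma A.1.

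Apply the maps $\psi_l$ to both pools, with $l$ running through the universe in the order determined by the initial query. In each run, the first $p$ applications that change the pool build exactly the $p$ trajectories of MFMC.

When the first run has built $p$ trajectories, the two pools are still at distance at most 2. The size of the second pool is therefore within 2 of $n-2p$. The successive pools of the second run are nested, so this pool is within distance 2 of its pool after $p$ trajectories. Lemma A.2 applies with $g=4$. ∎

**Proof of Theorem 4.5.** Let $g_t$ be the distance between the pools before stage $t$. Then $g_0=2$ and $g_1\le2$.

The sets picked at stage $t-1$ are at distance at most $g_{t-1}+g_t$. Stage $t$ applies one map $\phi_q$ for each element of this set, in an order common to both runs. By Lemma A.1, inserting or deleting one such map moves the resulting pool by at most one. Therefore

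$$g_{t+1}\le g_t+(g_{t-1}+g_t),$$

and $g_T\le2\cdot3^{T-1}$. Lemma A.2 concludes the proof. ∎

## B Proof of Theorem 4.2

**The problem.** Let $\varepsilon>0$ be small. Put

$$\lambda'=\lambda-\varepsilon,\qquad \mu=\min(1,\lambda'),\qquad D=\sum_{i=0}^{T-1}\lambda^i,\qquad a=1+3\varepsilon D.$$

For $2\le t<T$ put $c_t=4D(t-2)$, and define $d_2=1$ and $d_t=\lambda'd_{t-1}+1$. Then $d_t\le D$. Let $g$ be the 1-Lipschitz triangular wave of period $4D$ with $g(u)=u$ on $[-D,D]$.

Take $\mathcal X=[-a,a]$, $\mathcal U=[-D,c_{T-1}+D]$, $x_0=0$, and $w=\pm1$ with equal probabilities. Writing $\varphi=g(u)+wx$, set

$$f=\varepsilon\varphi,\qquad\rho=L_\rho\varphi,$$
$$h(0,x)=0,\quad h(1,x)=-\frac{\mu x}\varepsilon,\quad h(2,x)=\frac{\mu x}\varepsilon,\quad h(t,x)=c_t+\frac{\lambda'x}\varepsilon\quad(t\ge3),$$

with actions clipped to $\mathcal U$. For small $\varepsilon$, $f$ takes values in $\mathcal X$. The constants $L_f=\varepsilon$ and $L_h=\lambda'/\varepsilon$ give $L_f(1+L_h)=\lambda$. The true state stays at zero, and all true rewards vanish.

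**The design.** List the following points in this order:

1. the point $(1,0)$;
2. the points $(0,1)$ and $(0,-1)$ alternately, $2p$ times each;
3. $p$ copies of each point $(0,c_t\pm d_t)$, for $3\le t<T$;
4. $pT$ copies of each point $(\pm a,u)$, for $u$ in a finite $\varepsilon$-net of $\mathcal U$.

The last group ensures $\alpha\le a+\varepsilon$. It is never used. Indeed, every query below has $|x|\le\varepsilon D$, so it is at distance at least $1+2\varepsilon D$ from this group, while the stated pick is within $1+\varepsilon D$.

**The run.** The first trajectory picks $(1,0)$, where $\varphi=s:=w^1$. Its next two queries are $(\varepsilon s,-\mu s)$ and $(-\varepsilon s,-\mu s)$. Both pick a copy of $(0,-s)$, where $\varphi=-s$. At each stage $t\ge3$ its query is

$$(-\varepsilon sd_{t-1},\ c_t-s\lambda'd_{t-1}),$$

and it picks $(0,c_t-sd_t)$, where $\varphi=-sd_t$.

Suppose that after $i\ge1$ trajectories the first $i-1$ copies of $(0,s)$ and the first $2i$ copies of $(0,-s)$ have been used, as holds for $i=1$. The next initial query is equidistant from these two points, and the lowest unused index belongs to $(0,s)$. There $\varphi=s$, so the trajectory continues exactly as the first did.

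By induction, every trajectory has return $-sL_\rho\sum_{t=2}^{T-1}d_t$. As $\varepsilon\to0$, its absolute value tends to $C_{T-2}$ and the bound $a+\varepsilon$ on $\alpha$ tends to 1. ∎

## C Proof of Theorems 4.3 and 4.4

We work in the dilated square of area $n$. Set $\delta=10^{-4}T^{-3}$. Constants in $O(\cdot)$ depend only on $T$, and $\gamma$ is small enough in terms of $T$. We first give four lemmas.

**Lemma C.1 (Examples of regular designs).** *Square grids are $j_*$-regular for some $j_*=j_*(T,\gamma)$. An i.i.d. uniform design is $j_*$-regular with probability tending to one as $j_*\to\infty$, uniformly in $n$. The same holds for a Poisson process of unit intensity.*

**Proof of Lemma C.1.** For a grid, the counting error at level $j$ is $O(r_j)=O(\sqrt j)$.

For the random designs, consider the levels $2^{k-1}<j\le2^k$. Cut the square $[-1.2r_{2^k},1.2r_{2^k}]^2$ into $K^2$ equal cells, and intersect these with the domain. The boundary of a convex set meets $O(K)$ cells. For a suitable $K=K(T,\gamma)$, these have total area at most $\gamma^22^k/4$.

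By Chebyshev's inequality, every cell count is within $\gamma^22^k/(4K^2)$ of the cell's area, except with probability at most $C(T,\gamma)2^{-k}$. This gives regularity at all these levels. Summing over $k$ with $2^k\ge j_*$ finishes the proof. ∎

For the next three lemmas, fix a level $j\ge\gamma^{-2}$ at which the design is regular. In model (A), take $j=p$. Write $r=r_j$, so that $r^2=Tj/2$ and $|\zeta|\le\gamma^3r$.

A query $q=(y,v)$ that is initial, or that follows a pick of norm at most $1.2r$, satisfies

$$|y|\le2\gamma^2r,\qquad|v|\le2\gamma r. \tag{3}$$

Let $A_\pm=\{(x,u):|x|>2\gamma^2r,\ \pm u>2\gamma r\}$. Under (3),

$$|z-q|=|z|\mp v-\operatorname{sgn}(x)\,y\qquad\text{for }z=(x,u)\in A_\pm. \tag{4}$$

Call a point *marginal* if $|u|<\delta r$ or $|x|\le2\gamma^2r$. Every other point lies in $A_+\cup A_-$. At any moment of the run, let

- $k$ be the number of used points, and $N$ the number of marginal ones among them;
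- $S$ and $U$ be the sums of $\operatorname{sgn}(u)$ and of $u$ over the used points;
- $b_\pm$ be the least norm of an unused point of $A_\pm$.

Write $S_i$ for the value of $S$ after $i$ trajectories; it does not depend on the level $j$. A moment is *late* if it lies between the ends of trajectories $\lceil j/2\rceil$ and $j$, inclusive.

**Lemma C.2 (Shape of the used set).** *All picks of the first $j$ trajectories have norm at most $1.2r$. At late moments, $0.6r\le b_\pm\le1.1r$, $\;b_+-b_-=O(\gamma r)$, and*

$$k=b_+^2+b_-^2+O(\gamma^2j),\qquad S=b_+^2-b_-^2+O(\gamma^2j),$$
$$N=2\delta r(b_++b_-)-2\delta^2r^2+O(\gamma^2j),\qquad U=\tfrac13(b_+^3-b_-^3)+O(\gamma^2jr).$$

**Proof of Lemma C.2.** If $z$ is picked for a query satisfying (3) while $z'$ is unused, then

$$|z|\le|z'|+2|q|\le|z'|+8\gamma r .$$

The ball of radius $1.1r$ has area $1.21Tj$, so it always contains an unused point. The first claim, and (3), follow by induction over the picks.

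At a late moment, let $b$ be the least norm of an unused point. All points of norm less than $b$ are used, and none of norm greater than $b+8\gamma r$ is. Regularity gives $b=\sqrt{k/2}+O(\gamma r)$, where $r^2\le k\le2r^2$.

In each quadrant of $A_\pm$, the region $b+8\gamma r<|z|\le b+9\gamma r$ has area at least $\gamma r^2/2$. It therefore contains a design point, which is unused. Hence $b\le b_\pm\le b+9\gamma r$. Moreover, by (4), every used point of $A_\pm$ has norm at most $b_\pm+4\gamma^2r$.

It follows that the used points coincide with the design points of

$$\{u>0,\ |z|<b_+\}\ \cup\ \{u<0,\ |z|<b_-\},$$

except in the following parts of the ball of radius $1.2r$:

- the line $u=0$ and the strip $|x|\le2\gamma^2r$;
- the set $\{|u|\le2\gamma r,\ b\le|z|\le b+9\gamma r\}$;
- the two shells $b_\pm\le|z|\le b_\pm+4\gamma^2r$.

Each part is convex or a difference of nested convex sets, and has area $O(\gamma^2j)$. Together they contain $O(\gamma^2j)$ points. The formulas for $k,S,N$ follow by applying regularity to the two triangles and to their parts with $|u|<\delta r$. For $U$, apply it to their parts with $|u|>t$ and integrate over $t$. ∎

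We record two consequences. Call a trajectory *clear* if none of its picks is marginal. The numbers $b_\pm$ are nondecreasing in time and at least $0.6r$ at late moments. Comparing the increments of $N$ and $k$ therefore gives, for $j/2\le i\le j$,

$$\#\{\text{trajectories among } i+1,\dots,j\text{ that are not clear}\}\le2\delta T(j-i)+O(\gamma^2j). \tag{5}$$

Also, $b_+^3-b_-^3\ge b_+(b_+^2-b_-^2)$ when $b_+\ge b_-$. Thus, after $j$ trajectories,

$$\pm S_j\ge\delta\gamma j/2\quad\Longrightarrow\quad\pm U\ge\delta\gamma jr/20. \tag{6}$$

**Lemma C.3 (Picks follow their queries).** *Consider a clear trajectory $i+1$, with $j/2\le i<j$, and its query $(y,v)$ at a stage $t\ge1$. Let $u,\theta$ belong to the preceding pick. Then $v$ has the sign of $-\theta u$ if $t=1$, and of $\theta u$ if $t\ge2$. If $\pm v>0$ and $\pm S_i\le\delta\gamma j$, the pick lies in $A_\pm$.*

**Proof of Lemma C.3.** Up to the sign in the policy, $v=\gamma\theta u+\zeta/\gamma$. Since $|u|\ge\delta r$ and $|\zeta/\gamma|\le\gamma^2r$, the sign is as stated and $|v|\ge\delta\gamma r/2$.

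Suppose $v>0$ and $S_i\le\delta\gamma j$. The current value of $S$ is at most $\delta\gamma j+T$. By Lemma C.2 and $j\le r^2$,

$$b_+-b_-\le\delta\gamma r/1.2+O(\gamma^2r)<2v-4\gamma^2r .$$

By (4), some unused point of $A_+$ is within $b_+-v+2\gamma^2r$ of the query. Every unused point of $A_-$ is at distance at least $b_-+v-2\gamma^2r$, which is larger. The pick is not marginal, so it lies in $A_+$. The other case is symmetric. ∎

**Lemma C.4 (Drift forces an imbalance).** *Let $(Z_i)$ be either $(S_i)$ or $(|S_i|)$. Suppose that*

$$Z_j-Z_i\ge(j-i)/4-O(\gamma^2j) \tag{7}$$

*for every $i\in[j/2,j]$ such that $Z_i,\dots,Z_{j-1}\le\delta\gamma j$. Then $Z_j\ge\delta\gamma j/2$.*

**Proof of Lemma C.4.** Lemma C.2 gives $Z_i=O(\gamma j)$ for $j/2\le i\le j$. Hence (7) fails at $i=\lceil j/2\rceil$, and there is a last $i\in[j/2,j]$ with $Z_i>\delta\gamma j$. If $i=j$ we are done. Otherwise, (7) applied at $i+1$ gives

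$$Z_j\ge\delta\gamma j-T-O(\gamma^2j)\ge\delta\gamma j/2 .\qquad∎$$

**Proof of Theorem 4.3.** The variables $\xi$ do not influence the picks. With $U$ taken after $p$ trajectories, we therefore have

$$\operatorname{Var}\mathfrak M_p=\frac Tp+\operatorname{Var}\Big(\frac{2U}{p\sqrt n}\Big). \tag{8}$$

Choose an integer $j_0\ge2\max(j_*,\gamma^{-2})$ with $\sum_{j>j_0}je^{-4\gamma^4j}\le1/2$. For $p<j_0$ the first term of (8) proves the theorem, so assume $p\ge j_0$.

Call one of the first $j_0$ trajectories *favorable* if all its queries have $v\ge0$. Call a later trajectory favorable if all its multipliers $\theta$ equal 1. Let $\mathcal E$ be the event that the first $j_0$ trajectories are favorable and that, whenever $j/2\le i<j\le p$,

$$\#\{\text{unfavorable trajectories among }i+1,\dots,j\}\le\frac{j-i}{10T}+\gamma^2j. \tag{9}$$

At each pick, at least one value of $\theta$ gives $v\ge0$ for the next query. So the first requirement has probability at least $(10T^2)^{-Tj_0}$.

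Given that requirement, only pairs with $i\ge j_0$ need checking in (9). By Lemma 3.1, the later trajectories are unfavorable independently, each with probability at most $1/(10T)$. Hoeffding's inequality bounds the failure probability of each pair by $e^{-4\gamma^4j}$. Thus

$$\mathbb P(\mathcal E)\ge\pi_0:=\tfrac12(10T^2)^{-Tj_0}.$$

We show by strong induction that, on $\mathcal E$, $S_j\ge\delta\gamma j/2$ for all $j_0/2\le j\le p$. Work at level $j$. Consider a clear and favorable trajectory $i+1$, with $j/2\le i<j$ and $S_i\le\delta\gamma j$.

- If $i<j_0$, Lemma C.3 puts its last $T-1$ picks in $A_+$.
- If $i\ge j_0$, the induction hypothesis gives $S_i\ge\delta\gamma j/4$, so $b_+>b_-$ by Lemma C.2. The first pick is an unused point of least norm and is not marginal, so it lies in $A_-$. Lemma C.3 again puts the last $T-1$ picks in $A_+$.

In both cases $S$ increases by at least $T-2\ge1$. Any trajectory decreases $S$ by at most $T$. If $S_i,\dots,S_{j-1}\le\delta\gamma j$, then (5) and (9) give

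$$S_j-S_i\ge(j-i)\Big[1-(T+1)\Big(2\delta T+\frac1{10T}\Big)\Big]-O(\gamma^2j).$$

The bracket exceeds $1/4$, so Lemma C.4 completes the induction. For $j\le j_0$ only the first case occurs, so no separate base case is needed.

By (6), on $\mathcal E$ we have $2U/(p\sqrt n)\ge c_1\sqrt{p/n}$ with $c_1=\delta\gamma/10$. Reflecting the design through the origin preserves regularity and reflects the entire run. The same argument therefore gives $2U/(p\sqrt n)\le-c_1\sqrt{p/n}$ with probability at least $\pi_0$. The last term of (8) is thus at least $\pi_0c_1^2\,p/n$. ∎

**Proof of Theorem 4.4.** Distance ties have probability zero. Changing the signs of all design points and all disturbances $\zeta$ preserves their law and changes the sign of $\mathfrak M_p$. By (6), it suffices to prove that the event

$$\mathcal G=\{\text{the design is regular at level }p\text{ and }|S_p|\ge\delta\gamma p/2\}$$

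has probability tending to one.

*Reduction to a Poisson design.* By Lemma C.2, $\mathcal G$ depends only on the transitions in the ball of radius $1.2r$. This ball has area $a\le0.48n$. On configurations of $\nu$ points in it, the density of the i.i.d. design with respect to a unit Poisson process is

$$\frac{\mathbb P(\mathrm{Poisson}(n-a)=n-\nu)}{\mathbb P(\mathrm{Poisson}(n)=n)} .$$

By Stirling's formula, this is bounded by an absolute constant. We may therefore take the design to be a unit Poisson process on the plane, with unclipped dynamics. It is regular at level $p$ with probability tending to one.

*Fresh spacings.* The set $A_+\cup A_-$ consists of four quadrants. Put $H=2\gamma r+2\gamma^2r$ and $\tau(z)=(|z|-H)^2/2$. This is the area of the part of the quadrant of $z$ with norm below $|z|$. Hence the values of $\tau$ in the four quadrants form independent unit Poisson processes on $[0,\infty)$.

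By (4), each quadrant is consumed in increasing order of $\tau$ as long as (3) holds. Until (3) fails, we can run the algorithm by revealing the points outside the quadrants and, in each quadrant, only the points up to the first unused one. A pick in a quadrant then reveals a new spacing, which is standard exponential and independent of the past.

Attach this spacing to the pick. If the pick is outside the quadrants, or (3) has failed, attach an independent standard exponential variable instead. The $pT$ attached variables are i.i.d.

For trajectory $i$, let $e_i$ be the variable attached to its first pick, and $E_i$ the sum over all its picks. Then $\mathbb EE_i^2\le2T^2$. By Kolmogorov's maximal inequality, with probability tending to one, for all $i\le p$ and $m=p-i$,

$$\sum_{i<i'\le p}e_{i'}\le m+\gamma^2p,\qquad\sum_{i<i'\le p}E_{i'}^2\le2T^2m+\gamma^2p .$$

Assume these inequalities and regularity, and let $i\ge p/2$. Using $E\le E^2/(200T^2)+50T^2$ and (5), we obtain

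$$\sum_{\substack{i<i'\le p\\ i'\text{ not clear}}}E_{i'}\le\frac m{100}+100\,\delta T^3m+O(\gamma^2p)=\frac m{50}+O(\gamma^2p). \tag{10}$$

*The drift.* Put $\tau_\pm=(b_\pm-H)^2/2$, $\;\Phi=|\tau_+-\tau_-|$ and $\Sigma=\tau_++\tau_-$, and write $\Delta$ for increments.

Consider a late clear trajectory that starts with $|S|\le\delta\gamma p$. Its first pick attains $\min(b_+,b_-)$; say that it lies in $A_-$. By Lemma C.3, all its other picks lie in $A_+$. Thus $\tau_-$ increases by at most its spacing $e$, and

$$\Delta\Phi\ge\Delta\tau_+-\Delta\tau_-\ge\Delta\Sigma-2e .$$

For any other late trajectory, $\Delta\Sigma\le E$, so $\Delta\Phi\ge-\Delta\Sigma\ge\Delta\Sigma-2E$.

Now suppose $|S_i|,\dots,|S_{p-1}|\le\delta\gamma p$. Summing over trajectories $i+1,\dots,p$ and using (10), we get

$$\Delta\Phi\ge\Delta\Sigma-2m-m/25-O(\gamma^2p).$$

Since $H=O(\gamma r)$, Lemma C.2 gives

$$\Phi=\tfrac12|S|+O(\gamma^2p),\qquad\Delta\Sigma\ge\tfrac12(1-O(\gamma))\,Tm-O(\gamma^2p).$$

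Therefore

$$|S_p|-|S_i|\ge\big(T-4-\tfrac2{25}-O(\gamma)\big)m-O(\gamma^2p).$$

For $T\ge5$ this implies (7), and Lemma C.4 shows that $\mathcal G$ holds. ∎

## D Proof of Theorem 4.6

By maximality, every set $N(z)$ meets a set $N(z')$ of the chosen family. Then $|z-z'|\le2\alpha$, so all of $N(z')$ lies within $3\alpha$ of $z$. Each pair $(i,t)$ thus owns a transition within $3\alpha$ of every point of $\mathcal X\times\mathcal U$.

Lemma 3.1 applies with $\beta=6\alpha$. It gives the first bias bound, and shows that each broken return has standard deviation at most $\sigma+6C_T\alpha$. The trajectories use disjoint subsamples fixed in advance, so they are independent. This proves the variance bound.

Under the additional assumptions, we claim that every query $q$ lies in the convex hull of its candidates. Suppose not. Then there are a linear functional $\ell$ of norm one and $\eta>0$ with $\ell(z-q)\le-\eta$ for every candidate $z$. Choose a vector $e$ with $|e|\le1$ and $3\alpha\,\ell(e)>3\alpha-\eta$. The point $q+3\alpha e$ belongs to $\mathcal X\times\mathcal U$, so the pair owns a transition $z$ within $3\alpha$ of it. This $z$ is a candidate and satisfies $\ell(z-q)>-\eta$, a contradiction.

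Hence each pick $z_t$ has conditional mean equal to its query $q_t$. By Lemma 3.1 and the Bellman equation, the bias of one broken return telescopes to

$$\sum_{t=0}^{T-1}\mathbb E\,[\,Q_t(z_t)-Q_t(q_t)\,].$$

In the Taylor expansion of $Q_t$ at $q_t$, the linear term has mean zero, and the remainder is at most $\Lambda(6\alpha)^2/2$ in absolute value. Summing over $t$ gives $18T\Lambda\alpha^2$. ∎
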